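# Polynomial Lyapunov functions for first-order plants under antithetic feedback exist, but their degree is unbounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first-order linear plant under antithetic feedback is known to be globally asymptotically stable, by a Lyapunov function that contains logarithms. We show that each choice of parameters also admits a global polynomial Lyapunov function. Let $a$ be the dimensionless annihilation rate of the controller. If $a\ge4$ and the plant is sufficiently slow, depending on the controller, the least degree lies between $(a-1)/2$ and an absolute constant times $a$. We also recover the logarithm from any family of Lyapunov functions that covers all parameters, so no such family is semialgebraic.

## I. Introduction

The antithetic controller of Briat, Gupta and Khammash [1] realizes integral action through two species that annihilate each other. Even for a first-order linear plant, global stability of the loop was settled only recently, by Jongeneel [2]. His Lyapunov function is one formula for all parameters, and he points out that it is not a polynomial. This note asks how much simpler the certificate can be made. Logarithms can be avoided for each fixed set of parameters. For a strongly annihilating controller and a sufficiently slow plant, this costs a degree proportional to the annihilation rate. No semialgebraic formula covers all parameters.

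## II. Antithetic feedback and its Lyapunov functions

The closed loop is

$$\dot x=-\gamma x+kz_1,\qquad \dot z_1=r-\mu z_1z_2,\qquad \dot z_2=\theta x-\mu z_1z_2, \tag{1}$$

with positive parameters. Its equilibrium is $x^*=r/\theta$, $z_1^*=\gamma r/(k\theta)$, $z_2^*=k\theta/(\mu\gamma)$. As in [2], we divide each state by its equilibrium value, which preserves degrees. We call the new state $\xi=(x,u,v)$ and multiply time by $\mu z_1^*$. This gives

$$\dot x=\epsilon(u-x),\qquad h\dot u=1-uv,\qquad \dot v=x-uv, \tag{2}$$

where

$$a:=\frac1\epsilon=\frac{\mu r}{k\theta},\qquad h:=\frac{a\gamma^2}{k\theta}.$$

The number $a$ depends only on the controller, and small $h$ means a slow plant. We write $\xi^*=(1,1,1)$, $\eta=|\xi-\xi^*|$, $p=uv$ and $q=1-p$.

By [2], $\xi^*$ is locally exponentially stable and globally asymptotically stable on $\mathbb R^3_{>0}$, and

$$a(x\ln x-x+1)+\tfrac h2(u-1)^2+v-1-\ln v \tag{3}$$

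decreases strictly along every nonconstant solution. We call any continuous function on $\mathbb R^3_{>0}$ with this decrease property a *Lyapunov function*. It necessarily has a strict global minimum at $\xi^*$. Let $d(a,h)$ be the least degree of a polynomial Lyapunov function.

General theory does not show that $d(a,h)$ is finite. Polynomials suffice on bounded regions under exponential stability [3], but globally they can fail for planar quadratic systems [4], even exponentially stable ones [5]. Families that need unbounded polynomial or rational degree were constructed in [6], [7]. The idea of degenerating to a center without a polynomial first integral is used in [6], and we borrow it for Theorem II.2. Sharp worst-case degree growth on a ball was found in [5], using purpose-built systems of dimension at least eight. For (1), we know of no earlier result on existence or degree. Our main result gives both.

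**Theorem II.1 (Least degree).**

1. *$d(a,h)<\infty$ for all $a,h>0$.*
2. *For every $a>0$, one has $d(a,h)\ge(a-1)/2$ for all sufficiently small $h$.*
3. *There is an absolute constant $C_*$ such that, for every $a\ge4$, one has $d(a,h)\le C_*a$ for all sufficiently small $h$.*

*The thresholds on $h$ depend on $a$. The polynomials in 1 and 3 can be taken radially unbounded on $\mathbb R^3_{\ge0}$, with $\dot V<0$ on $\mathbb R^3_{\ge0}\setminus\{\xi^*\}$.*

*Proof.* We first prove existence, then the lower bound. For the upper bound, we build one polynomial for the slow dynamics and one for the far field, and glue them. Auxiliary notation is local to each of the three claims.

***Existence:*** Here $c,C>0$ depend only on $a,h$. Put $w=v-hu$ and $T=x+\epsilon w$, so that $\dot w=x-1$ and $\dot T=\epsilon(u-1)$. For $M\ge1$, the quartic form

$$H=x^4+T^4+Mu^2(u^2+w^2)$$

is positive definite, and

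$$\dot H=4\epsilon x^3(u-x)+4\epsilon T^3(u-1)+\tfrac{2M}{h}uq(2u^2+w^2)+2Mu^2w(x-1).$$

For $\alpha,\beta\ge0$ one has $\alpha^3/4-\beta^3\le(\alpha-\beta)^3\le\alpha^3-\beta^3/4$. Apply this to $T=(x+\epsilon v)-\epsilon hu$. Since $2u^2+w^2$ is comparable to $(u+v)^2$, on the orthant we get

$$\begin{aligned}\dot H\le{}&-c\,[x^4+u^4+v^3+Mu^3x+Mu^2v(u+v)^2]\\&+Cu(x^3+v^3)+CM(u^3+uv^2+u^2vx).\end{aligned}$$

By the AM–GM inequality, we can fix $M$ so large that $Cux^3\le\frac c2(x^4+Mu^3x)$ and $Cuv^3\le\frac c2(v^3+Mu^2v^3)$. With $\Sigma=x^4+u^4+v^3+u^2v(u+v)^2$, the remaining terms satisfy

$$u^3\le\Sigma^{3/4},\qquad uv^2\le\Sigma^{11/12},\qquad u^2vx\le\Sigma^{17/20}.$$

Hence there is $R>H(\xi^*)$ such that $\dot H\le-1$ where $H\ge R$.

On $K=\{\xi\in\mathbb R^3_{\ge0}:H\le3R\}$ we use the standard construction, cf. [3]. Solutions starting on the boundary of the orthant enter its interior at once. So the flow $\varphi^t$ satisfies $|\varphi^{t_0}(\xi)-\xi^*|\le\eta/2$ on $K$ for some $t_0$. The function $\int_0^{t_0}|\varphi^t(\xi)-\xi^*|^2dt$ is smooth near $K$, with time derivative at most $-3\eta^2/4$ on $K$. Approximate it in $C^2$ by a polynomial $P$ with $\nabla P(\xi^*)=0$. Then $\dot P\le-\eta^2/2$ on $K$.

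Let $V=P+(H/2R)^m-\ell_m$, where the linear function $\ell_m$ makes $\nabla V(\xi^*)=0$, and let $m\to\infty$. On $\{H\le R\}$ the added terms tend to zero in $C^2$, so they change $\dot V$ by $o(1)\eta^2$. On $\{R\le H\le3R\}$ the power decreases along solutions and $\dot\ell_m\to0$. On $\{H\ge3R\}$ its derivative is at most $-\frac m{2R}(H/2R)^{m-1}$, which dominates $|\dot P|+|\dot\ell_m|$. Any sufficiently large $m$ therefore proves 1.

***Lower bound:*** We use three standard facts [8], [9]. First-order definitions preserve semialgebraicity. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $h$ is a convergent Puiseux series for small $h>0$.

Fix $a>1$, as the claim is trivial otherwise. Suppose that $d(a,h)\le d$ for arbitrarily small $h$. The conditions

$$\deg V\le d,\qquad V(\xi^*)=0,\qquad V>0\ \text{ and }\ \dot V\le0\ \text{ on }\mathbb R^3_{>0}\setminus\{\xi^*\}$$

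are semialgebraic in $h$ and the coefficients of $V$. So for all small $h$ they have a solution $V_h$ whose coefficients are Puiseux series. After multiplication by a power of $h$, these are bounded.

The limit of $V_h$ might vanish identically on $\{uv=1\}$. We therefore restrict $V_h$ to the formal slow manifold $uv=1+h\phi(x,u)$ before taking a limit. There $\dot u=-\phi$, and invariance reads

$$\phi=u^2(x-1)-h\,[\phi^2+u^2\phi+\epsilon u(u-x)\phi_x-u\phi\phi_u]. \tag{4}$$

This determines $\phi$ as a formal power series in $h$ with polynomial coefficients. By induction, each coefficient vanishes at $(1,1)$ and contains only monomials $x^iu^j$ with $2i\le j$. Thus

$$W:=V_h\big(x,u,(1+h\phi)/u\big)$$

is a formal Puiseux series with coefficients in $\mathbb R[x,u,1/u]$. They vanish at $(1,1)$, and their monomials $x^iu^j$ satisfy

$$i\le d+j/2. \tag{5}$$

For fixed $x,u>0$ and small $h$, truncating $\phi$ gives a point of the orthant. The values of $V_h$ and $\dot V_h$ there agree with $W$ and $\epsilon(u-x)W_x-\phi W_u$ to any prescribed order in $h$, if we truncate late enough. The minimum of $V_h(2,1,v)$ over $v\in[1/2,2]$ is positive and semialgebraic in $h$, so it is bounded below by a power of $h$. Hence $W\ne0$. Its lowest nonzero coefficient $W_0$ satisfies $W_0(1,1)=0$ and

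$$W_0\ge0,\qquad (u-x)\,\partial_xW_0\le a(x-1)u^2\,\partial_uW_0\qquad(x,u>0). \tag{6}$$

Let $P(x)u^m$ be the term of $W_0$ with the highest power of $u$. Letting $u\to\infty$ in (6) gives

$$P\ge0,\qquad P'\le am(x-1)P\qquad(x\ge0). \tag{7}$$

We claim that $m\ge1$. Otherwise $P$ is nonnegative and nonincreasing for $x>1$, hence a positive constant, and (7) forces $m=0$. Then $W_0$ is a polynomial in $x$ and $v=1/u$. Let $A(v)x^j$ be its leading term in $x$. Letting $x\to\infty$ in (6) gives $A\ge0$ and $A'\le0$ for $v>0$, so $A$ is a positive constant. Since $W_0|_{v=0}=P$ is constant, $j=0$. Thus $W_0=A$, contradicting $W_0(1,1)=0$.

By (7), $Pe^{-am(x-1)^2/2}$ is nonnegative and nonincreasing. As $P\not\equiv0$, it follows that $P$ has no zero in $[0,\infty)$. Consider the probability measure $d\nu=\pi^{-1}\sqrt{(2-x)/x}\,dx$ on $(0,2)$, a rescaled Marchenko–Pastur law. The substitution $x=1-\cos t$ gives

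$$\int(x-1)\,d\nu=-\frac12,\qquad \int\frac{d\nu}{x-z}=\sqrt{1-2/z}-1\quad(z\in\mathbb C\setminus[0,2]).$$

The square root is the principal one, so the second integral has real part at least $-1$. Summing over the zeros of $P$ and using (7),

$$-\deg P\le\int\frac{P'}{P}\,d\nu\le-\frac{am}2.$$

By (5), $d\ge\deg P-m/2\ge m(a-1)/2\ge(a-1)/2$. This proves 2.

***Upper bound, the slow dynamics:*** From now on $a\ge4$. In this step only, $u=1/v$, and dots refer to the reduced system

$$\dot x=\epsilon(u-x),\qquad \dot v=X:=x-1\qquad(x\ge0,\ v>0).$$

For even $N\ge6$, put

$$Q=\tfrac a2X^2+\tfrac12(v-1)(1+x),\qquad E=\sum_{j=0}^N\frac{Q^j}{j!},\qquad E'=E-\frac{Q^N}{N!},\qquad W=\frac Ev.$$

Then $\nabla W(1,1)=0$. Since $Q\ge\frac a2X^2-\frac X2-1\ge-\frac{33}{32}$, Taylor's theorem gives $E\ge E'\ge1/3$. As $E\ge1+Q$ for $Q\ge0$, the ratio $(1+x)/E$ is bounded. Differentiation yields

$$\dot W=-u\Big[uX\frac{Q^N}{N!}+\frac{\Delta E'}2\Big],\qquad \Delta:=X^2+\epsilon(v-1)(x-u).$$

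With $U=1-u$, we have

$$\Delta\ge\tfrac12X^2+\tfrac\epsilon8\min(v,1)\,U^2. \tag{8}$$

Indeed, $(v-1)(x-u)=vU(X+U)$ and $U(X+U)\ge(U^2-X^2)/2$. This proves (8) for $v\le4$, where $\epsilon v\le1$. If $v>4$ and $x\ge u$, then $U(X+U)\ge0$, and we may first replace the factor $v$ by $1$. If $v>4$ and $x<u$, then $\Delta\ge X^2-\frac14\ge\frac12X^2+\frac1{32}$.

Next, if $N$ is at least a large absolute constant times $a$, then

$$u|X|\,Q^N/N!\le\Delta E'/4\qquad(-1\le X<0).$$

For $v\ge a$, we have $0\le Q\le2v$ and $Q^N/N!\le QE'/N$. The left side is thus at most $2|X|E'/N$, while (8) gives $\Delta\ge\frac38\sqrt\epsilon\,|X|$. For $v\le a$, we have $|Q|\le2a$ and

$$uQ^2\le\tfrac{a^2}2uX^2+2vU^2,\qquad uX^2\le2X^2+4vU^2,\qquad vU^2\le8a^2\Delta.$$

The left side is then $O(a^4)\Delta(2a)^{N-2}/N!$, which is at most $\Delta/12$ for such $N$.

We fix such an $N=O(a)$ and conclude that

$$\dot W\le-u\Delta/12. \tag{9}$$

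***Upper bound, the far field:*** We return to (2), with $h\le1$. Let $n$ be a positive integer and put

$$\lambda=n\epsilon/3,\qquad s=x-p,\qquad S=x+\epsilon v,\qquad \tau=hu^2.$$

The combination $S$ also appears in the boundedness proof of [10]. Define

$$\Pi=q^2+(1+x)\tau+\frac{\tau^2}{16},\qquad G=\lambda^2+(S-\lambda)^2+\epsilon\tau+\frac{\epsilon s^2}{2\lambda},$$

and set $V_2=\Pi G^n/h$ and $Z=u\Pi G^{n-1}/h$. We claim that if $\lambda$ exceeds an absolute constant, then for small $h$,

$$\dot V_2\le-Z-G^{n-1}vq^2/h^2+C\,\mathbf 1_{K_0}\quad\text{on }\mathbb R^3_{\ge0}, \tag{10}$$

where $C$ and the compact set $K_0$ do not depend on $h$. By continuity, we may assume $u>0$.

Put $\Gamma=\lambda^2+(s-\lambda)^2$ and $D=Gpq^2/(\tau\Pi)$. Note that

$$\Gamma\ge\max(\lambda^2,s^2/2),\qquad G\ge\max(\lambda^2,S^2/2),\qquad ZD=G^nvq^2/h^2.$$

We have $\dot q=-u(pq/\tau+s)$, $\dot\tau=2uq$, $\dot S=\epsilon u(1-v)$ and $\dot s=\dot x+\dot q$. Using $\epsilon\le1/4$ and $-sx\le uvS$, we find

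$$\begin{aligned}\dot\Pi/u&\le A:=-2pq^2/\tau+2q(1+p)+\tau(1+q)/4,\\ n\dot G/u&\le-3\Gamma-3spq/\tau+6\lambda+3\epsilon s+v\,[6\lambda(\lambda+\epsilon)-(6\lambda-3\epsilon)S].\end{aligned} \tag{11}$$

We show that, for large $\lambda$,

$$GA/\Pi-3spq/\tau\le\tfrac{14}5\Gamma-\tfrac1{10}D+2vS. \tag{12}$$

All $O$-constants in this step are absolute.

*Case $p\le20$.* Here

$$A\le-\tfrac29\,pq^2/\tau+\tfrac{11}4(q^2+\tau).$$

This is clear for $p\ge1$. For $p\le1$, use $2q(1+p)=2q^2+4pq$ and $4pq\le\frac{16}9pq^2/\tau+\frac94\tau$. Moreover, $q^2+\tau\le\Pi$ and $\tau(q^2+\tau)=O(\Pi)$. Since $x=s+O(1)$, we also have $G-\epsilon\tau\le\Gamma+2\epsilon vS+O(\Gamma/\lambda)$. Therefore

$$GA/\Pi\le\tfrac{11}4\Gamma-\tfrac29D+2vS+O(\Gamma/\lambda).$$

It suffices to show that $|spq|/\tau=O((\Gamma+D)/\sqrt\lambda)$. This is immediate unless $\tau<\sqrt\lambda\,|sq|/\Gamma$. In that event $\tau\le1$, and

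$$\Pi\le q^2+(2+x)\tau=O(\sqrt\lambda\,|q|),$$

because $(2+x)|s|=O(\Gamma)$. As $|s|=O(G/\lambda)$, we get $|spq|/\tau=D|s|\Pi/(G|q|)=O(D/\sqrt\lambda)$.

*Case $p>20$.* Here $A\le-2B$, where $B=pq^2/\tau+p|q|+\tau|q|/16$. Since $s^2\le2\Gamma$, $x^2\le2G$ and $GB/\Pi\ge D$, it suffices to prove

$$3sp|q|\,\Pi/\tau\le\tfrac75s^2\Pi+\tfrac{19}{20}x^2B.$$

We may assume $s>0$, so that $x=s+p>20$. The left side equals

$$3s|q|\cdot\frac{pq^2}\tau+3(1+x)sp|q|+3sp\cdot\frac{\tau|q|}{16}.$$

Because $3s|q|\le3sp\le\frac34x^2$, the outer terms are at most $\frac34x^2$ times the corresponding terms of $B$. The middle term is at most $3.15\,xsp|q|$. It is covered by what remains on the right, since AM–GM, $x\ge p$ and $|q|\ge\frac{19}{20}p$ give

$$\tfrac15x^2pq^2/\tau+\tfrac75s^2x\tau\ge xsp|q|,\qquad \tfrac{19}{20}x^2p|q|+\tfrac75s^2q^2\ge2.2\,xsp|q|.$$

This proves (12). As $6\lambda+3\epsilon s=O(\Gamma/\lambda)$, (11) and (12) yield, for large $\lambda$,

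$$\dot V_2\le Z\,\big[-\tfrac1{10}(\Gamma+D)+v(7\lambda^2-5\lambda S)\big].$$

Let $K_0$ be the subset of the orthant where $v(7\lambda^2-5\lambda S)\ge\Gamma/20$. There $S\le7\lambda/5$ and $v\ge1/140$. Hence $\Gamma$, $p$ and $u$ are bounded there, and $K_0$ is compact. On $K_0$, the positive term is at most $C(1+q^2/h)$, which is at most $C+ZD/20$ for small $h$. Since $\Gamma,G\ge\lambda^2\ge20$, (10) follows.

We fix $n=O(a)$ such that (10) holds and $n\ge N+5$.

***Upper bound, gluing:*** Define

$$V=V_1+\delta(V_2-\ell),\qquad V_1=u(5p-1-3p^2)E,$$

where $\delta>0$ and $\ell$ is linear with gradient $\nabla V_2(\xi^*)$. Then $\deg V\le4n+4=O(a)$. Below, constants may depend on $a$, but not on $h$ or $\delta$. Note that $x,v,p\le C\sqrt G$.

Differentiation gives

$$\dot V_1=(9p-1)q^2E/h+Y,\qquad Y:=\epsilon(u-x)\partial_xV_1+s\,\partial_vV_1.$$

The polynomial $Y$ is independent of $h$ and is $O(\eta^2)$ near $\xi^*$. On $\{q=0\}$ it equals the reduced derivative $\dot W$. By (8) and (9), on each compact subset of $\{q=0\}$ it is at most a negative multiple of $\eta^2$.

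Since $|Q|\le CG$ and $|\nabla Q|\le C\sqrt G$, we have $|Y|\le CR$, where $R:=u(1+u)G^{n-4}$. From $1=q+uv$ and $\Pi/h\ge q^2+u^2$, we get $(1+u)^2\le CG\Pi/h$. Thus

$$R\le\frac{CZ}{(1+u)G^2}. \tag{13}$$

The denominator tends to infinity with $|\xi|$, uniformly in $h$. Also, $u\le\sqrt{aG/h}$ gives

$$9pq^2E/h\le C\sqrt h\,G^{n-1}vq^2/h^2. \tag{14}$$

The polynomial $V_2-q^2G^n/h$ has bounded coefficients, and hence so does $\ell$. Using $1\le q^2+2p$, $|q|\le q^2+p|q|$ and AM–GM,

$$|\dot\ell|\le C(u+x+p+|q|/h)\le Cq^2E/h+CR+\tfrac12vq^2/h^2.$$

Near $\xi^*$, direct differentiation gives the sharper estimate

$$\dot V_2-\dot\ell=\big(-2vG^n+O(|q|)\big)\frac{q^2}{h^2}+O\Big(\frac{|q|\eta}h+\eta^2\Big)\le-\frac{G^nvq^2}{2h^2}+C\eta^2.$$

Combining these with (10) and (13), we obtain a compact neighborhood $K_1$ of $\xi^*$ and a constant $C_1$, both independent of $h$, such that

$$\dot V_2-\dot\ell\le\frac{Cq^2E}h-\frac{G^{n-1}vq^2}{2h^2}+\Theta,\qquad \Theta:=\begin{cases}C_1\eta^2&\text{on }K_1,\\-Z/2&\text{elsewhere.}\end{cases}$$

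Fix $\delta$ so small that $C\delta\le1/2$ and $Y+\delta C_1\eta^2\le-\delta\eta^2$ on $K_1\cap\{q=0\}$. By (14) and $E\ge1/3$, for small $h$,

$$\dot V\le-q^2/(6h)+Y+\delta\Theta.$$

By (13), $|Y|\le\delta Z/4$ outside a compact set $K_2\supset K_1$ independent of $h$. Since $Z$ and $q$ never vanish together, $\dot V<0$ outside $K_2$.

Suppose that $\dot V\ge0$ at points $\xi_j\in K_2\setminus\{\xi^*\}$, for parameters $h_j\to0$. Then $q_j^2/(6h_j)\le f(\xi_j)$, where $f=Y+\delta C_1\eta^2\mathbf 1_{K_1}$ is upper semicontinuous. Every limit point has $q=0$ and $f\ge0$, so $\xi_j\to\xi^*$. Near $\xi^*$, $f$ is a polynomial of size $O(\eta^2)$, whence $q_j=o(\eta_j)$. Replacing $u_j$ by $1/v_j$ therefore moves $\xi_j$ by $o(\eta_j)$ and changes $f$ by $o(\eta_j^2)$. This gives $f(\xi_j)\le(-\delta+o(1))\eta_j^2<0$, a contradiction.

Finally, for fixed $h$, the function $G$ is radially unbounded, $V_2\ge G^{n-1}/C$, and $|V_1|+|\ell|=O(G^{N+2})$. So $V$ is radially unbounded, which proves 3. ∎

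In the parameters of (1): for every controller with $\mu r\ge4k\theta$ and every sufficiently small $\gamma$, the least degree $d$ satisfies

$$\frac{\mu r}{2k\theta}-\frac12\ \le\ d\ \le\ C_*\frac{\mu r}{k\theta}.$$

One might still hope for a single formula built from quotients, roots or case distinctions. The next theorem rules this out, because the sublevel sets of any family of Lyapunov functions determine the logarithm.

Take $h=1$, and put $y=\sqrt a\,(x-1)$ and $w=v-u$. For $\rho>0$ and $a>\rho^2$, consider the compact box

$$\mathcal B=\{\xi\in\mathbb R^3_{>0}:\ |y|\le\rho,\ |w|\le\rho,\ |q|\le\rho/(1+\rho)\}.$$

Its *sides* consist of the points with $\max(|y|,|w|)=\rho$.

**Theorem II.2 (Necessity of the logarithm).** *For all large $a$, let $V_a$ be any Lyapunov function for (2) with $h=1$. Let $\mathcal Z_a$ be the set of points of $\mathcal B$ where $V_a$ is at most its minimum over the sides. If $\rho=\sigma-1/\sigma$ with $\sigma>1$, then*

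$$\lim_{a\to\infty}\ \max_{\mathcal Z_a}\ \tfrac12y^2=\sigma-1-\ln\sigma+\tfrac12(1-1/\sigma)^2. \tag{15}$$

*In particular, no semialgebraic function of the state and the parameters is a Lyapunov function for (1) for all parameters.*

*Proof.* In the time $t/\sqrt a$, system (2) becomes

$$y'=u-1-y/\sqrt a,\qquad w'=y,\qquad q'=-\sqrt a\,(u+v)q-uy.$$

***Invariance:*** The function (3) is bounded on $\mathcal B$ uniformly in $a$. So along solutions starting in $\mathcal B$, the variables $y,u,v,1/v$ are uniformly bounded. For large $a$, these solutions therefore keep $|q|\le\rho/(1+\rho)$. A solution starting in $\mathcal Z_a$ cannot meet the sides at a positive time, by strict decrease. Since it converges to $\xi^*$, it never leaves $\mathcal B$. Thus $\mathcal Z_a$ is forward invariant.

***The limit:*** Along these solutions, $q\to0$ in $L^1$ on bounded time intervals as $a\to\infty$. Also, $u=\psi(w)+O(|q|)$, where $\psi(w)=(\sqrt{w^2+4}-w)/2$. By Grönwall's inequality, if the initial values of $(y,w)$ converge, then $(y,w)$ converges on bounded intervals to a solution of

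$$y'=\psi(w)-1,\qquad w'=y.$$

This system conserves the energy $y^2/2+\Phi(w)$, where $\Phi'=1-\psi$ and $\Phi(0)=0$. Substituting $w=\sigma-1/\sigma$ shows that $\Phi(\rho)$ is the right side of (15). We have $\Phi'(0)=0$, and $\Phi''$ is decreasing with values in $(0,1)$. Hence the positive energy levels are closed orbits, and $\Phi(\rho)$ is the least energy on the boundary of $[-\rho,\rho]^2$.

By invariance, every limit point of the projections of $\mathcal Z_a$ lies on an orbit contained in this square. Such an orbit has energy at most $\Phi(\rho)$, which bounds the limit superior in (15). Conversely, $\mathcal Z_a$ contains a point of the sides. Any limit of such points has energy at least $\Phi(\rho)$, and its orbit crosses $w=0$ with $y^2/2\ge\Phi(\rho)$. Invariance then gives the matching bound on the limit inferior.

If $V_a(\xi)$ were semialgebraic in $(a,\xi)$, the left side of (15) would be semialgebraic in $\sigma$. So would $\ln\sigma$, which is false. ∎

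**Remark II.3 (Rational functions).** Fix $d$ and take $h=1$. For all sufficiently large $a$, no quotient $V=P/Q$ with $Q>0$ and $\deg P,\deg Q\le d$ is a Lyapunov function. Indeed, $V$ is one exactly when $\dot V\le0$ and no $P-cQ$, $c\in\mathbb R$, vanishes with all its Lie derivatives at a point of $\mathbb R^3_{>0}\setminus\{\xi^*\}$. By Hilbert's basis theorem, finitely many derivatives suffice, so this condition is semialgebraic in $a$ and the coefficients. If it could be met for arbitrarily large $a$, a semialgebraic selection would contradict (15). ∘

## III. Discussion and conclusion

For each instance of (1), the certificate of [2] can be replaced by a polynomial that works on the closed orthant and needs no invariance principle. However, a search over polynomials of fixed degree, such as a sum-of-squares program, must fail for some parameters. Any formula that covers all parameters encodes the logarithm, as (3) does.

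Our degree bounds match up to a constant factor for $a\ge4$ and sufficiently small $h$. We have not determined the best constant or an explicit threshold on $h$. It also remains open whether the linear upper bound holds for every $h$, and how fast the degree of rational Lyapunov functions must grow.

## References

[1] C. Briat, A. Gupta, and M. Khammash, "Antithetic integral feedback ensures robust perfect adaptation in noisy biomolecular networks," *Cell Systems*, vol. 2, no. 1, pp. 15–26, 2016.

[2] W. Jongeneel, "First-order plants are globally asymptotically stable under antithetic feedback," arXiv:2610.06608, 2026.

[3] M. M. Peet, "Exponentially stable nonlinear systems have polynomial Lyapunov functions on bounded regions," *IEEE Trans. Automat. Control*, vol. 54, no. 5, pp. 979–987, 2009.

[4] A. A. Ahmadi, M. Krstic, and P. A. Parrilo, "A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function," in *Proc. IEEE CDC*, 2011.

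[5] Y. Zhao, T. Zhao, and T. Gan, "Limits of polynomial converse Lyapunov theory: Global nonexistence and exponential degree complexity," arXiv:2612.03890, 2026.

[6] A. A. Ahmadi and P. A. Parrilo, "Stability of polynomial differential equations: Complexity and converse Lyapunov questions," arXiv:1308.6833, 2013.

[7] A. A. Ahmadi and B. El Khadir, "On algebraic proofs of stability for homogeneous vector fields," arXiv:1803.01877, 2018.

[8] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[9] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[10] M. K. Wafi, A. C. B. de Oliveira, and E. D. Sontag, "Boundedness of solutions in feedback systems with antithetic controllers," arXiv:2604.27290, 2026.
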